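\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\newcommand{\CFB}{C_{\mathrm{FB}}}
\newcommand{\CFBn}{C_{\mathrm{FB},n}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\half}{\tfrac12}
\newcommand{\cv}{\rightsquigarrow}

\begin{document}

\title{A Water-Filling Recursion for Gaussian Feedback Capacity and a
Variational Formula beyond Stationary Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim characterized the feedback capacity of a stationary Gaussian channel as
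the value of a variational problem. We solve this problem to any accuracy by
an explicit recursion, which starts from water-filling and alternates a
reflection in a circle with a causal projection. After $t$ rounds the rate is
within $4/(t+1)^2$ nats, and within a factor $1+8/(t+1)^2$, of the feedback
capacity, for every log-integrable noise spectrum and every power. The same
bounds hold for the Cover--Pombra capacity of every positive definite
covariance matrix, whatever its size. This uniformity has two consequences.
First, the $n$-block feedback capacity of stationary noise is within
$\delta_n+3\sqrt{\delta_n/2}$ of its limit, where $\delta_n$ is the excess of
the per-letter block entropy of the noise over its entropy rate. Second, the
variational formula extends beyond stationary time series. It holds for
stationary fields on $\Z^d$ with log-integrable spectral density, scanned in
any translation-invariant order. When the covariance eigenvalues are bounded
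away from zero and infinity, it also holds almost surely for noise in a known
ergodic environment, for covariances that are functions of the adjacency
matrix of randomly scanned regular graphs of even degree and growing girth,
and for randomly rotated noise with a limiting eigenvalue distribution.
\end{abstract}

\section{Introduction}

A message is to be sent over $n$ uses of the channel $Y_i=X_i+Z_i$. The noise
$Z^n\sim N(0,K_n)$ is independent of the message, and both terminals know the
covariance matrix $K_n\succ0$. The input $X_i$ may depend on the message and
on $Y_1,\dots,Y_{i-1}$, subject to $\sum_i EX_i^2\le nP$. Rates are in nats.
Cover and Pombra~\cite{CP} introduced the $n$-block feedback capacity
\begin{equation}\label{eq:cp}
\CFBn(K_n,P)=\max_{V,B}\frac1{2n}\log
\frac{\det\bigl(V+(I+B)K_n(I+B)'\bigr)}{\det K_n},
\end{equation}
where $V\succeq0$, $B$ is strictly lower triangular, and
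$\tr(V+BK_nB')\le nP$. By their coding theorem, the limit of \eqref{eq:cp},
when it exists, is the operational feedback capacity $\CFB$.

Kim~\cite{Kim} identified this limit for stationary noise with an absolutely
continuous spectrum whose density $S$ has an integrable logarithm. With
$\sigma$ denoting normalized Lebesgue measure, his main theorem
(Theorem~3.2 in the journal version) states that $\CFB$ equals
\begin{equation}\label{eq:kim}
\Phi(S,P)=\sup_{S_V,B}\int\half\log\frac{S_V+|1+B|^2S}{S}\,d\sigma .
\end{equation}
Here $S_V\ge0$, $B$ is a strictly causal polynomial with real coefficients,
and $\int(S_V+|B|^2S)\,d\sigma\le P$.

Three things are known without feedback that \eqref{eq:kim} does not provide.
Water-filling solves the variational problem for every spectrum. The distance
from the $n$-block capacity to its limit has an explicit bound. And the
limiting formula does not need stationarity, because it depends only on the
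limiting distribution of the eigenvalues of $K_n$. In this paper we give a
feedback counterpart of each.

Let $H$ be the outer spectral factor of $S$, and let $\Pi$ retain the Fourier
coefficients of positive index. For a water level $\lambda>0$, the map
$\Gamma_\lambda(u)=\lambda u/\max\{|u|^2,\lambda\}$ fixes the disc of radius
$\sqrt\lambda$ and reflects its exterior in the boundary circle. Put $a_0=1$
and $a_{t+1}=\half\bigl(1+\sqrt{1+4a_t^2}\bigr)$. Starting from $G_0=D_0=0$,
define
\begin{equation}\label{eq:rec}
G_{t+1}=\half\bigl(D_t+\Pi\,\Gamma_\lambda(H+D_t)\bigr),\qquad
D_{t+1}=G_{t+1}+\frac{a_t-1}{a_{t+1}}\,(G_{t+1}-G_t).
\end{equation}
The transmitter applies the filter $G_t$ to the noise innovations and
water-fills the resulting spectrum. The rate and the power are
\begin{align*}
R_t(\lambda)&=\int\half\log\frac{\max\{|H+G_t|^2,\lambda\}}{S}\,d\sigma,\\
P_t(\lambda)&=\int\Bigl(|G_t|^2+\bigl(\lambda-|H+G_t|^2\bigr)^+\Bigr)d\sigma .
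\end{align*}
For $t=0$ these are Shannon's formulas. We show in Theorem~\ref{thm:rec} and
Corollary~\ref{cor:cap} that for every $t\ge1$ and $P>0$ the equation
$P_t(\lambda)=P$ has a solution, and that every solution satisfies
\begin{equation}\label{eq:main}
R_t(\lambda)\le\CFB\le R_t(\lambda)+\frac{4\min\{1,\,2R_t(\lambda)\}}{(t+1)^2}.
\end{equation}
Only the integrability of $S$ and $\log S$ is used. The same bounds hold for
\eqref{eq:cp}, with any $n$ and any $K_n\succ0$. In that case $H$ is the
Cholesky factor, $\Pi$ takes the strictly lower triangular part, and
$\Gamma_\lambda$ acts on singular values.

Next, Theorem~\ref{thm:block} makes the passage to the limit quantitative. For
stationary noise with $\log S$ integrable, and for all $n$ and $P$,
\begin{equation}\label{eq:block}
0\le\CFB-\CFBn\le\delta_n+3\sqrt{\delta_n/2},\qquad
\delta_n=\frac{h(Z^n)}n-h(\mathcal Z),
\end{equation}
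where $h(\mathcal Z)$ is the entropy rate. Without feedback the gap is at most
$\delta_n$~\cite[arXiv version, Section~III]{Kim}. With feedback a square-root
term is unavoidable.

Finally, the number of rounds needed in \eqref{eq:main} does not grow with
$n$, so the limit in $n$ can be taken one round at a time. This gives
Theorem~\ref{thm:var}. If the eigenvalues of $K_n$ are bounded away from zero
and infinity, and $K_n$ converges jointly with the order of transmission to an
operator $K$ in an algebra with a trace $\tau$, in the sense of
Section~\ref{sec:var}, then
\begin{equation}\label{eq:var}
\lim_{n\to\infty}\CFBn=\sup_{V,B}\
\half\tau\log\bigl(V+(1+B)K(1+B)^*\bigr)-\half\tau\log K,
\end{equation}
over $V\ge0$ and strictly causal $B$ with $\tau(V+BKB^*)\le P$. We apply this
to ergodic environments, graphs of large girth, and random rotations. In the
last two models the noise cannot in general be cut into nearly independent
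short blocks, and Kim's method of repeating and randomly shifting a block
scheme is not available. For stationary fields on $\Z^d$, scanned in a
translation-invariant order, we need only the integrability of $\log S$
(Theorem~\ref{thm:field}). The case $d=1$ contains Kim's theorem.

Most of the work after \cite{Kim} concerns rational spectra. Gattami~\cite{Gat}
and Sabag, Kostina, and Hassibi~\cite{SKH} found finite convex programs for
time-invariant state-space noise. Derpich and {\O}stergaard~\cite{DO} found a
gap in Kim's argument for taking $S_V=0$, which does not affect
\eqref{eq:kim}. Fay and Sabag~\cite{FS} closed it for rational spectra, and
they and Su and Han~\cite{SH} obtained optimal Schalkwijk--Kailath schemes for
autoregressive moving average noise. Su, Xu, and Han~\cite{SXH} proved for all
log-integrable spectra that setting $S_V=0$ does not change the supremum, and
that nonwhite noise admits at most one maximizer. Li and Elia~\cite{LE} and
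Liu and Han~\cite{LH} gave numerical methods. For time-varying state-space
noise, Charalambous, Kourtellaris, and Louka~\cite{CKL} gave sequential forms
of \eqref{eq:cp} at finite $n$. We know of no earlier approximation of the
feedback capacity whose error tends to zero uniformly in the noise, the power,
and the block length, and of no earlier version of \eqref{eq:kim} for fields,
graphs, or rotated noise.

Several of our tools are borrowed. The hidden convexity of \eqref{eq:cp} is due
to Boyd and Ordentlich (see \cite{VBW,Kim}), and the variable $G=BH$ is used in
\cite{LH,SXH}. The recursion \eqref{eq:rec} is Nesterov's accelerated gradient
method~\cite{Nes}, which we analyze as in \cite{BT}. What makes it effective
here is that eliminating $V$ leaves an unconstrained concave problem whose
curvature is at most $2/\lambda$ and whose maximizers have squared norm at
most $\lambda$. The idea of proving that an optimum converges by exhibiting an
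algorithm with a bounded number of rounds comes from sparse graph
limits~\cite{NO,EL}.

Section~\ref{sec:prelim} collects the analytic facts we need.
Sections~\ref{sec:rec}, \ref{sec:block}, and \ref{sec:var} prove
\eqref{eq:main}, \eqref{eq:block}, and \eqref{eq:var}, in that order.
Sections~\ref{sec:field} and \ref{sec:models} treat the noise models.

\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Traces}

To handle matrices and spectra together, let $\M$ be a von Neumann algebra
with a faithful normal tracial state $\tau$. We write $L^p$ for the associated
spaces, with $\|X\|_p=\tau(|X|^p)^{1/p}$ and operator norm $\|X\|_\infty$, and
we put $\langle X,Y\rangle=\operatorname{Re}\tau(XY^*)$. See \cite{FK} for
H\"older's inequality and for the fact that $|X|$ and $|X^*|$ have the same
distribution. Until Section~\ref{sec:var} two cases suffice: complex
$n\times n$ matrices with $\tau=\tau_n=\frac1n\tr$, and functions on a torus
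with $\tau=\int\cdot\,d\sigma$.

For self-adjoint $X,Y$ affiliated with $\M$ there is a probability measure
$\nu$ on $\mathbb R^2$ such that
\begin{equation}\label{eq:joint}
\tau\bigl(\varphi(X)\psi(Y)\bigr)=\int\varphi(x)\psi(y)\,d\nu(x,y)
\end{equation}
for all bounded Borel $\varphi,\psi$. This is the joint distribution of
Connes~\cite[Section~I]{Con}. For matrices, $\nu$ gives mass
$|u_i^*v_j|^2/n$ to the pair of eigenvalues with eigenvectors $u_i,v_j$. By
truncation, \eqref{eq:joint} also holds when both factors are in $L^2$, or
when one is bounded and the other is in $L^1$.

\subsection{The Water-Filling Functional}

For $\lambda>0$ and real $x$ let
\[
w_\lambda(x)=\half\log\max\{x^2,\lambda\}-\frac{(\lambda-x^2)^+}{2\lambda},
\qquad
g_\lambda(x)=\lambda w_\lambda'(x)=\frac{\lambda x}{\max\{x^2,\lambda\}} .
\]
The function $g_\lambda$ is $1$-Lipschitz, and
$g_\lambda(x)^2+(\lambda-x^2)^+\le\lambda$. For $F\in L^2$ define
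\[
W_\lambda(F)=\tau\,w_\lambda(|F|),\qquad
\Gamma_\lambda(F)=\lambda\max\{FF^*,\lambda\}^{-1}F .
\]

\begin{lemma}\label{lem:W}
Let $F,\tilde F\in L^2$.
\begin{enumerate}[label=(\roman*)]
\item $\|\Gamma_\lambda(F)\|_\infty\le\sqrt\lambda$ and
$\|\Gamma_\lambda(F)\|_2^2+\tau(\lambda-FF^*)^+\le\lambda$.
\item $\|\Gamma_\lambda(\tilde F)-\Gamma_\lambda(F)\|_2\le\|\tilde F-F\|_2$.
For $\ell$-Lipschitz $\varphi$,
$|\tau\varphi(|\tilde F|)-\tau\varphi(|F|)|\le\ell\|\tilde F-F\|_2$.
\item $\bigl|W_\lambda(\tilde F)-W_\lambda(F)
-\lambda^{-1}\langle\Gamma_\lambda(F),\tilde F-F\rangle\bigr|
\le\|\tilde F-F\|_2^2/(2\lambda)$.
\item $|W_\lambda(\tilde F)-W_\lambda(F)|\le\|\tilde F-F\|_1/\sqrt\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map
$F\mapsto\bigl[\begin{smallmatrix}0&F\\F^*&0\end{smallmatrix}\bigr]$
sends $L^2$ to self-adjoint $2\times2$ matrices over $L^2$, and it preserves
$\langle\cdot,\cdot\rangle$ when the trace is normalized. Let $X,Y$ be the
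images of $F,\tilde F$. The matrix $X^2$ is diagonal with entries $FF^*$ and
$F^*F$. Hence $g_\lambda(X)$ is the image of $\Gamma_\lambda(F)$, and
$\varphi(|X|)$ has trace $\tau\varphi(|F|)$. This gives (i).

Let $\nu$ be the joint distribution of $X$ and $Y$, so that
$\|\tilde F-F\|_2^2=\int(y-x)^2d\nu$. Parts (ii) and (iii) follow by
integrating the scalar inequalities
$(g_\lambda(y)-g_\lambda(x))^2\le(y-x)^2$,
$\;|\varphi(|y|)-\varphi(|x|)|\le\ell|y-x|$, and
\[
|w_\lambda(y)-w_\lambda(x)-w_\lambda'(x)(y-x)|\le(y-x)^2/(2\lambda).
\]
By (iii), $W_\lambda$ has gradient $\Gamma_\lambda/\lambda$, whose operator
norm is at most $\lambda^{-1/2}$. Integrating along the segment from $F$ to
$\tilde F$ gives (iv).
\end{proof}

\begin{lemma}[Water-filling]\label{lem:wf}
For $F\in L^2$ and $0\le V\in L^1$,
\[
\half\tau\log(V+FF^*)-\frac{\tau(V)}{2\lambda}\le W_\lambda(F),
\]
with equality for $V=V_0:=(\lambda-FF^*)^+$.
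\end{lemma}

\begin{proof}
The equality is the definition of $W_\lambda$. Put $Y=V+FF^*$ and
$Q=V_0+FF^*\ge\lambda$. Integrating $\log y-\log q\le y/q-1$ against the joint
distribution of $Y$ and $Q$ gives
$\tau\log Y-\tau\log Q\le\tau(Q^{-1}(V-V_0))$. Now use
$\tau(Q^{-1}V)\le\tau(V)/\lambda$ and $Q^{-1}V_0=V_0/\lambda$.
\end{proof}

\subsection{Spectral Factorization on Ordered Lattices}\label{sub:HL}

Let $\prec$ be a translation-invariant total order on $\Z^d$. A function on
$\T^d$ is \emph{causal} if its Fourier coefficients vanish for $k\prec0$, and
\emph{strictly causal} if its mean vanishes too. Let $\Pi$ be the orthogonal
projection onto the strictly causal functions in $L^2$. With these
conventions \eqref{eq:kim} defines $\Phi(S,P)$ for every $d$.

Let $d\mu=S\,d\sigma+d\mu_s$, with $\mu_s$ singular, be the spectral measure
of a real stationary Gaussian field, and assume $\log S\in L^1$. We use two
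theorems of Helson and Lowdenslager~\cite{HL}, for which see also
\cite[Chapter~8]{Rud}.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item The infimum of $\int|1+B|^2d\mu$ over strictly causal polynomials $B$
is $\exp\int\log S\,d\sigma$.
\item There is a causal $H\in L^2$, the \emph{outer factor}, with $|H|^2=S$
and $\int H\,d\sigma=\exp\int\half\log S\,d\sigma$. Its multiples by causal
polynomials are dense among the causal functions in $L^2$.
\end{enumerate}
Multiplying by the characters $e^{ik\cdot\theta}$, $k\succ0$, shows that the
multiples of $H$ by strictly causal polynomials are dense in $\ran\Pi$.

Let $K_n$ be the covariance of the field on the box $\{1,\dots,m\}^d$, where
$n=m^d$. Then
\begin{equation}\label{eq:szego}
\frac1n\log\det K_n\longrightarrow\int\log S\,d\sigma .
\end{equation}
Indeed, $\det K_n$ is the product over the sites of the conditional variance
given the earlier sites of the box. By (F1) each factor lies between
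$\exp\int\log S\,d\sigma$ and $\mu(\T^d)$. For a fixed strictly causal
polynomial $B$, all but $o(n)$ factors are at most $\int|1+B|^2d\mu$.

We also need a case of the continuity of spectral factorization
(cf.~\cite{Bar}).

\begin{lemma}\label{lem:outer}
The outer factors $H_j$ of $S_j=\min\{\max\{S,1/j\},j\}$ converge to $H$ in
$L^2$.
\end{lemma}

\begin{proof}
By dominated convergence, $|H_j|\to|H|$ in $L^2$ and
$\int H_j\,d\sigma\to\int H\,d\sigma$. A weak limit point of $(H_j)$ is
therefore causal, has the same mean as $H$, and equals $uH$ with $|u|\le1$.
Choose causal polynomials $p_i$ with $p_iH\to1$ in $L^2$. The mean of a
product of causal functions is the product of the means, so $p_iuH$ and $p_iH$
have the same mean. In the limit $\int u\,d\sigma=1$, and so $u=1$. Thus
$H_j\to H$ weakly, and the norms converge.
\end{proof}

\section{Water-Filling with Feedback}\label{sec:rec}

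Fix $H\in L^2$ and a closed subspace $\Sub\subset L^2$ with orthogonal
projection $\Pi_\Sub$. We study the maximum entropy problem
\begin{equation}\label{eq:E}
E(H,P)=\sup\Bigl\{\half\tau\log\bigl(V+(H+G)(H+G)^*\bigr):\
0\le V\in L^1,\ G\in\Sub,\ \tau(V)+\|G\|_2^2\le P\Bigr\}.
\end{equation}
Given $G$, write $F=H+G$. Water-filling to level $\lambda$ gives a pair
$(V,G)$ with objective value and power
\[
e_\lambda(G)=\half\tau\log\max\{FF^*,\lambda\},\qquad
p_\lambda(G)=\|G\|_2^2+\tau(\lambda-FF^*)^+ .
\]
Both are continuous in $(\lambda,G)$ by Lemma~\ref{lem:W}(ii). Put
\[
J_\lambda(G)=e_\lambda(G)-\frac{p_\lambda(G)}{2\lambda}
=W_\lambda(H+G)-\frac{\|G\|_2^2}{2\lambda},\qquad
L(H,\lambda)=\sup_{G\in\Sub}J_\lambda(G).
\]
By Lemma~\ref{lem:wf}, every pair $(V,G)$ feasible in \eqref{eq:E} satisfies
\begin{equation}\label{eq:weak}
\half\tau\log(V+FF^*)\le J_\lambda(G)+\frac P{2\lambda}
\le L(H,\lambda)+\frac P{2\lambda}.
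\end{equation}

\begin{prop}\label{prop:fix}
The function $J_\lambda$ has gradient
$\nabla J_\lambda(G)=\lambda^{-1}(\Pi_\Sub\Gamma_\lambda(H+G)-G)$ on $\Sub$,
and
\begin{equation}\label{eq:smooth}
-\frac{\|\tilde G-G\|_2^2}{\lambda}\le
J_\lambda(\tilde G)-J_\lambda(G)-\langle\nabla J_\lambda(G),\tilde G-G\rangle
\le0 .
\end{equation}
Its maximum is attained, and its maximizers are the solutions of
\begin{equation}\label{eq:fix}
G=\Pi_\Sub\,\Gamma_\lambda(H+G).
\end{equation}
Every maximizer satisfies $\|G\|_2^2\le p_\lambda(G)\le\lambda$.
\end{prop}

\begin{proof}
The term $-\|G\|_2^2/(2\lambda)$ contributes exactly
$-\|\tilde G-G\|_2^2/(2\lambda)$ to the middle expression in
\eqref{eq:smooth}. By Lemma~\ref{lem:W}(iii), the contribution of $W_\lambda$
is no larger in absolute value. This proves \eqref{eq:smooth}. In particular,
$J_\lambda$ is concave and continuous, hence weakly upper semicontinuous.

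By Lemma~\ref{lem:W}(iv),
$J_\lambda(G)\le W_\lambda(H)+\|G\|_2/\sqrt\lambda-\|G\|_2^2/(2\lambda)$,
which tends to $-\infty$ as $\|G\|_2\to\infty$. So the maximum is attained,
exactly where the gradient vanishes. At such a point
$\|G\|_2\le\|\Gamma_\lambda(H+G)\|_2$, and Lemma~\ref{lem:W}(i) gives
$p_\lambda(G)\le\lambda$.
\end{proof}

\begin{remark}
Suppose in the stationary case that $G=BH$ and $|H+G|^2\ge\lambda$. Then
\eqref{eq:fix} says that $\lambda/\overline{(H+G)}-G$ is anticausal.
Multiplying by $\overline H$ gives Kim's optimality condition that
$\lambda/(1+\overline B)-BS$ be anticausal~\cite{Kim}. The reflection
$\Gamma_\lambda$ extends that condition to the frequencies below the water
level, and turns it into a fixed-point equation for a nonexpansive map.
\end{remark}

Now let $G_t$ be given by \eqref{eq:rec} with $\Pi_\Sub$ in place of $\Pi$.
Write $E_t(\lambda)=e_\lambda(G_t)$ and $P_t(\lambda)=p_\lambda(G_t)$. When
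$\tau\log|H|>-\infty$, put $R_t(\lambda)=E_t(\lambda)-\tau\log|H|$.

\begin{theorem}\label{thm:rec}
Let $t\ge1$. The function $P_t$ is continuous on $(0,\infty)$ and takes every
positive value. For every $\lambda>0$,
\begin{equation}\label{eq:gap}
0\le E\bigl(H,P_t(\lambda)\bigr)-E_t(\lambda)
\le\frac4{(t+1)^2}\min\Bigl\{1,\frac{P_t(\lambda)}\lambda\Bigr\}.
\end{equation}
If $\tau\log|H|>-\infty$, then $P_t(\lambda)/\lambda\le2R_t(\lambda)$.
\end{theorem}

\begin{proof}
Since $\Gamma_\lambda(F)=\sqrt\lambda\,\Gamma_1(F/\sqrt\lambda)$, the iterate
$G_t$ is continuous in $\lambda$, and so is $P_t$. By Lemma~\ref{lem:W}(i) and
induction, $\|G_t\|_2/\sqrt\lambda$ is bounded by a constant depending only on
$t$. Hence $P_t(\lambda)\to0$ as $\lambda\to0$. For every $G$,
\[
p_\lambda(G)\ge\|G\|_2^2+\half\bigl(\lambda-\|H+G\|_2^2\bigr)
\ge\lambda/2-\|H\|_2^2 ,
\]
so $P_t(\lambda)\to\infty$ as $\lambda\to\infty$. This proves the first claim.

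Fix $\lambda$ and write $J=J_\lambda$. We show that
\begin{equation}\label{eq:nest}
J(G)-J(G_t)\le\frac{4\|G\|_2^2}{\lambda(t+1)^2}\qquad\text{for all }G\in\Sub .
\end{equation}
The recursion says that $G_{s+1}=D_s+\frac\lambda2\nabla J(D_s)$. Expand $J$
at $D_s$, using the upper bound in \eqref{eq:smooth} at a point $X\in\Sub$ and
the lower bound at $G_{s+1}$. Subtracting gives
\begin{align}
\lambda\bigl(J(X)-J(G_{s+1})\bigr)
&\le2\langle G_{s+1}-D_s,X-G_{s+1}\rangle+\|G_{s+1}-D_s\|_2^2\nonumber\\
&=\|X-D_s\|_2^2-\|X-G_{s+1}\|_2^2 .\label{eq:step}
\end{align}
Put $N_s=G_s+a_s(D_s-G_s)$. Then $N_0=0$, and the second half of
\eqref{eq:rec} gives $N_{s+1}=G_s+a_s(G_{s+1}-G_s)$. For
$X=G_s+(G-G_s)/a_s$ we therefore have
\[
X-D_s=(G-N_s)/a_s,\qquad X-G_{s+1}=(G-N_{s+1})/a_s .
\]
Let $\varepsilon_s=J(G)-J(G_s)$. Since $a_s\ge1$, concavity gives
$J(X)\ge J(G)-(1-1/a_s)\varepsilon_s$. Multiplying \eqref{eq:step} by
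$a_s^2$, we obtain
\[
\lambda\bigl(a_s^2\varepsilon_{s+1}-(a_s^2-a_s)\varepsilon_s\bigr)
\le\|G-N_s\|_2^2-\|G-N_{s+1}\|_2^2 .
\]
The coefficient $a_s^2-a_s$ is $0$ for $s=0$ and $a_{s-1}^2$ for $s\ge1$.
Summing over $s<t$ gives $\lambda a_{t-1}^2\varepsilon_t\le\|G\|_2^2$. As
$a_{s+1}\ge a_s+\half$, we have $a_{t-1}\ge(t+1)/2$, and \eqref{eq:nest}
follows.

We use \eqref{eq:nest} three times, together with
$J(G_t)=E_t-P_t/(2\lambda)$. Taking for $G$ a maximizer of $J$ gives, by
Proposition~\ref{prop:fix},
\begin{equation}\label{eq:Lgap}
L(H,\lambda)+\frac{P_t}{2\lambda}\le E_t+\frac4{(t+1)^2}.
\end{equation}
With \eqref{eq:weak}, this is the first upper bound in \eqref{eq:gap}. Taking
$G$ from any pair feasible at power $P_t$, so that $\|G\|_2^2\le P_t$, and
using the first inequality of \eqref{eq:weak}, gives the second. Taking $G=0$
gives $E_t-P_t/(2\lambda)\ge W_\lambda(H)\ge\tau\log|H|$, which is the last
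claim. The lower bound in \eqref{eq:gap} holds because the water-filled pair
is feasible.
\end{proof}

\begin{coro}\label{cor:dual}
For $P>0$,
\begin{equation}\label{eq:dual}
E(H,P)=\inf_{\lambda\ge P}\Bigl(L(H,\lambda)+\frac P{2\lambda}\Bigr).
\end{equation}
Consequently, for $\tilde P\ge P$ and $\tilde H\in L^2$, with the same $\Sub$,
\begin{equation}\label{eq:cont}
0\le E(H,\tilde P)-E(H,P)\le\frac{\tilde P-P}{2P},\qquad
|E(\tilde H,P)-E(H,P)|\le\frac{\|\tilde H-H\|_1}{\sqrt P}.
\end{equation}
\end{coro}

\begin{proof}
Choose $\lambda$ with $P_t(\lambda)=P$ in \eqref{eq:Lgap} and let
$t\to\infty$. In view of \eqref{eq:weak}, this shows that $E(H,P)$ is the
infimum over all $\lambda>0$. Now let $\lambda<P$. Take a maximizer $G$ of
$J_P$, and put $e=e_P(G)$ and $p=p_P(G)$. Then $p\le P$ by
Proposition~\ref{prop:fix}, so
\[
L(H,P)+\half=e+\frac{P-p}{2P}\le e+\frac{P-p}{2\lambda}
\le L(H,\lambda)+\frac P{2\lambda},
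\]
where the last step is \eqref{eq:weak} at power $p$. Thus the levels below $P$
can be discarded. The bounds \eqref{eq:cont} follow from \eqref{eq:dual} and
Lemma~\ref{lem:W}(iv).
\end{proof}

\begin{coro}\label{cor:cap}
Let $P>0$, $t\ge1$, and $P_t(\lambda)=P$.
\begin{enumerate}[label=(\roman*)]
\item Let $K_n=HH'\succ0$ with $H$ a real square matrix, and let
$\Sub=\{BH: B\text{ strictly lower triangular}\}$. Then
$\CFBn(K_n,P)=E(H,P)-\tau_n\log|H|$, and \eqref{eq:main} holds with $\CFBn$
in place of $\CFB$.
\item In the setting of Section~\ref{sub:HL}, let $H$ be the outer factor and
$\Sub=\ran\Pi$. Then $\Phi(S,P)=E(H,P)-\int\half\log S\,d\sigma$, and
\eqref{eq:main} holds with $\Phi(S,P)$ in place of $\CFB$.
\end{enumerate}
\end{coro}

\begin{proof}
(i) Under the substitution $G=BH$, problem \eqref{eq:E} is \eqref{eq:cp} with
complex variables allowed. The iterates are real and approach the complex
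supremum, so the two suprema agree. Theorem~\ref{thm:rec} then gives the
bounds. If $H$ is the Cholesky factor, $\Sub$ is the space of strictly lower
triangular matrices.

(ii) The same substitution shows that $\Phi$ is at most the stated value. For
the converse, multiply $H$, $\Sub$, and the iterates by the unimodular
function $\sqrt S/H$. This replaces $H$ by $\sqrt S$, and $\Sub$ by the
closure of the functions $B\sqrt S$ with $B$ a strictly causal polynomial.
These data, and hence the iterates, are invariant under
$f(\theta)\mapsto\overline{f(-\theta)}$. Each iterate is therefore a limit of
functions $B\sqrt S$ in which $B$ has real coefficients. Choose a level at
which the $t$th iterate has power $P_0<P$. By the continuity of $e_\lambda$
and $p_\lambda$, its rate is at most $\Phi(S,P)$. Let $t\to\infty$ and then
$P_0\uparrow P$, using \eqref{eq:cont}.
\end{proof}

Part (ii) and Kim's theorem, or Theorem~\ref{thm:field} below, give
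\eqref{eq:main}.

\begin{remark}
The constant $4$ cannot be lowered for this recursion. Take $H=1+z$, where
$z=e^{i\theta}$. As long as $|H+D_s|\le\sqrt\lambda$, we have
$G_{s+1}=D_s+z/2$. Then $N_{s+1}-N_s=a_sz/2$, so $N_{s+1}=a_s^2z/2$ and
$G_s=c_sz$ with
\[
c_{s+1}=\frac1{2a_s^2}\sum_{j\le s}a_j^3\sim\frac{s^2}{16}.
\]
For $\sqrt\lambda=t^2/8$ and $t$ large, this regime lasts through round $t$.
Hence $R_t=\half\log\lambda$ and $P_t=\lambda-2-2c_t$. The filter $cz$ with
$c=\sqrt\lambda-2$, water-filled to level $\lambda+2(c-c_t)$, uses the same
power. Its rate is larger by $\half\log(1+2(c-c_t)/\lambda)\sim4/t^2$.
\end{remark}

\section{Dependence on the Noise and on the Block Length}\label{sec:block}

The restriction $\lambda\ge P$ in \eqref{eq:dual} leads to a comparison of two
channels in which the power does not appear. Write
$\eta(\delta)=\delta+3\sqrt{\delta/2}$.

\begin{prop}\label{prop:stab}
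Let $K,\tilde K\succ0$ be $n\times n$ covariance matrices with
$\tr(\tilde K^{-1}K)\le n$, and let
$\delta=\frac1{2n}\log(\det\tilde K/\det K)$. Then $\delta\ge0$, and for every
$P>0$,
\[
\CFBn(K,P)\le\CFBn(\tilde K,P)+\eta(\delta).
\]
If $K\preceq\tilde K$, the trace hypothesis holds, and also
$\CFBn(\tilde K,P)\le\CFBn(K,P)$.
\end{prop}

\begin{proof}
Let $H,\tilde H$ be the Cholesky factors, let $T=\tilde H^{-1}H$, and write
$\tau=\tau_n$. The matrix $T$ is lower triangular with positive diagonal,
$\|T\|_2\le1$, and $\det T=e^{-n\delta}$. By the inequality of arithmetic and
geometric means, both $\tau(T)$ and $\tau(|T|)$ lie in $[e^{-\delta},1]$. Thus
$\delta\ge0$, and both $\|T-I\|_2^2$ and $\||T|-I\|_2^2$ are at most
$2-2e^{-\delta}\le2\delta$. (This is a linear case of Talagrand's triangular
transport argument~\cite{Tal}.) Since $\tau(|T|-I)\le0$,
\[
\tau\log^+|T|\le\tau(|T|-I)^+\le\half\||T|-I\|_1\le\half\sqrt{2\delta}.
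\]

Let $G$ be strictly lower triangular, $\tilde F=\tilde H+G$, and
$Q=\max\{TT^*,I\}$. For any $U\succeq0$, the matrix $Y=U+\tilde F\tilde F^*$
is positive definite and $A=Y^{-1/2}\tilde F$ is a contraction. Hence
\[
\det(U+\tilde FTT^*\tilde F^*)\le\det Y\cdot\det\bigl(I+A(Q-I)A^*\bigr)
\le\det Y\cdot\det Q .
\]
Maximizing over $U$ in Lemma~\ref{lem:wf} gives
$W_\lambda(\tilde FT)\le W_\lambda(\tilde F)+\tau\log^+|T|$. Now
\[
H+G=\tilde FT+G(I-T).
\]
If $\|G\|_2^2\le P\le\lambda$, then
$\|G(I-T)\|_1\le\sqrt{2\delta\lambda}$, and Lemma~\ref{lem:W}(iv) yields
\[
W_\lambda(H+G)\le W_\lambda(\tilde H+G)+\tfrac32\sqrt{2\delta}.
\]
By \eqref{eq:weak},
$E(H,P)\le L(\tilde H,\lambda)+P/(2\lambda)+\frac32\sqrt{2\delta}$ for all
$\lambda\ge P$. Apply \eqref{eq:dual} and Corollary~\ref{cor:cap}(i), noting
that $\tau\log|\tilde H|-\tau\log|H|=\delta$. This proves the first
inequality.

If $K\preceq\tilde K$, a pair $(V,B)$ feasible for $\tilde K$ is feasible for
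$K$. With $U=(I+B)^{-1}V(I+B')^{-1}$, its rate is
$\frac1{2n}\log\det(I+U^{1/2}K^{-1}U^{1/2})$, which is nonincreasing in $K$.
\end{proof}

\begin{theorem}\label{thm:block}
For stationary Gaussian noise with $\log S\in L^1$, the bounds
\eqref{eq:block} hold for all $n\ge1$ and $P>0$.
\end{theorem}

\begin{proof}
Repeating an optimal block scheme with independent messages shows that
$n\CFBn$ is superadditive~\cite{Kim}. So the limit $\CFB$ exists and is at
least $\CFBn$.

For the upper bound, compare $K_{mn}$ with $\tilde K=I_m\otimes K_n$. They
have the same diagonal blocks, so $\tr(\tilde K^{-1}K_{mn})=mn$.
Proposition~\ref{prop:stab} applies with
$\delta=\delta_n-\delta_{mn}\le\delta_n$. If $G_t$ are the iterates for the
Cholesky factor of $K_n$, those for $\tilde K$ are $I_m\otimes G_t$, with the
same rates and powers. By Corollary~\ref{cor:cap}(i), $\tilde K$ and $K_n$
have the same block capacity. Therefore
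$C_{\mathrm{FB},mn}\le\CFBn+\eta(\delta_n)$. Let $m\to\infty$.
\end{proof}

\begin{remark}
Neither term of $\eta$ can be dropped. We have $E(0,P)=\half\log P$, so
\eqref{eq:cont} shows that $\CFB-\CFBn\to\delta_n$ as $P\to\infty$. Now take
$S=|1+\beta e^{in\theta}|^{-2}$ with $0<\beta<1$. This noise consists of $n$
interleaved first-order autoregressions, and
\[
\delta_n=-\half\log(1-\beta^2),\qquad
\CFBn=\half\log\bigl(1+P(1-\beta^2)\bigr).
\]
In particular $\delta_n$ takes every positive value. Butman's
scheme~\cite{But,Kim} achieves $-\log x$, where $x\in(0,1)$ solves
$Px^2(1+\beta x)^2=1-x^2$. At $P=2$ this rate is
$\half\log3+2\beta/(3\sqrt3)+O(\beta^2)$. Hence
$\CFB-\CFBn\ge\half\sqrt{\delta_n}$ for small $\beta$. For one fixed smooth
spectrum, the gap may of course decay faster in $n$ than the bound does.
\end{remark}

\section{Variational Characterization without Stationarity}\label{sec:var}

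Feedback capacity depends on the order of the coordinates as well as on the
eigenvalues of $K_n$, so we need a notion of convergence that records both.
Let $n$ run through an infinite set of block lengths, and let $\Pi_n$ take the
strictly lower triangular part of an $n\times n$ matrix.

Let $\A\subset\M$ be a unital $*$-subalgebra that is dense in $L^2$. Let
$\pi_n$ be maps from $\A$ to the complex $n\times n$ matrices with
$\pi_n(1)=I$. Suppose that for all $A,\tilde A\in\A$ and $c\in\mathbb C$:
\begin{enumerate}[label=(M\arabic*),leftmargin=3.5em]
\item $\sup_n\|\pi_n(A)\|_\infty<\infty$ and $\tau_n(\pi_n(A))\to\tau(A)$.
\item The matrices $\pi_n(cA+\tilde A)-c\pi_n(A)-\pi_n(\tilde A)$,
$\;\pi_n(A^*)-\pi_n(A)^*$, and $\pi_n(A\tilde A)-\pi_n(A)\pi_n(\tilde A)$ tend
to zero in the normalized norm $\|\cdot\|_2$.
\end{enumerate}
For matrices $X_n$ and $X\in L^2$, write $X_n\cv X$ if
\[
\limsup_n\|X_n-\pi_n(A)\|_2\le\|X-A\|_2\qquad\text{for every }A\in\A .
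\]
Conditions (M1) and (M2) give
$\|\pi_n(A)-\pi_n(\tilde A)\|_2\to\|A-\tilde A\|_2$, so $\pi_n(A)\cv A$. We
call these data a \emph{causal model} if there is also an orthogonal
projection $\Pi$ on $L^2$ such that
\begin{enumerate}[label=(M3),leftmargin=3.5em]
\item $\Pi_n\pi_n(A)\cv\Pi A$ for every $A\in\A$.
\end{enumerate}
The elements of $\ran\Pi$ are called \emph{strictly causal}.

\begin{theorem}\label{thm:var}
In a causal model, let $K_n\cv K$, where $K_n$ are real covariance matrices
and $K\in\M$ is self-adjoint. Suppose that all their spectra lie in
$[\kappa^{-1},\kappa]$ for some $\kappa<\infty$. Then for every $P>0$ the
limit of $\CFBn(K_n,P)$ exists and is given by \eqref{eq:var}, with the
supremum over $0\le V\in L^1$ and $B\in\ran\Pi$ such that
$\tau(V+BKB^*)\le P$.
\end{theorem}

The proof rests on the fact that every operation in the recursion preserves
convergence.

\begin{lemma}\label{lem:conv}
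In a causal model, let $X_n\cv X$.
\begin{enumerate}[label=(\roman*)]
\item Convergence is preserved by linear combinations and adjoints. Also
$\Pi_nX_n\cv\Pi X$, $\tau_n(X_n)\to\tau(X)$, and $\|X_n\|_2\to\|X\|_2$.
\item If $Y_n\cv Y\in\M$ and $\sup_n\|Y_n\|_\infty<\infty$, then
$X_nY_n\cv XY$. If moreover $Y_n$ and $Y$ are self-adjoint, then
$f(Y_n)\cv f(Y)$ for every continuous $f$.
\item $\Gamma_\lambda(X_n)\cv\Gamma_\lambda(X)$, and
$\tau_n\varphi(|X_n|)\to\tau\varphi(|X|)$ for every Lipschitz $\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The triangle inequality gives an \emph{approximation principle}: $X_n\cv X$
holds if, for every $\epsilon>0$, there are $X_n^\epsilon\cv X^\epsilon$ with
$\|X-X^\epsilon\|_2\le\epsilon$ and
$\limsup_n\|X_n-X_n^\epsilon\|_2\le\epsilon$. Since $\A$ is dense, maps that
are Lipschitz in $\|\cdot\|_2$, uniformly in $n$, preserve convergence as soon
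as they do so on the sequences $\pi_n(A)$.

Part (i) now follows from (M1)--(M3). For (ii), left multiplication by
$\pi_n(A)$ is uniformly Lipschitz, so (M2) gives $\pi_n(A)Y_n\cv AY$. Right
multiplication by $Y_n$ is also uniformly Lipschitz, so $X_nY_n\cv XY$. This
gives the claim about $f$ for polynomials, and uniform approximation gives it
in general. The maps in (iii) are uniformly Lipschitz by
Lemma~\ref{lem:W}(ii). On the bounded sequences $\pi_n(A)$ they are composed
of the operations in (i) and (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Put $H_n=K_n^{1/2}$ and $H=K^{1/2}$. By Lemma~\ref{lem:conv}, $H_n\cv H$ and
$\tau_n\log H_n\to\tau\log H$. Let $\Sub_n=(\ran\Pi_n)H_n$ and
$\Sub=(\ran\Pi)H$. The latter space is closed because $H$ is invertible. The
right side of \eqref{eq:var} is then $C_\infty:=E(H,P)-\tau\log H$.

We first show that the projections onto these spaces converge. The operator
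$\Lambda B=\Pi(BK)$ on $\ran\Pi$ is self-adjoint with spectrum in
$[\kappa^{-1},\kappa]$. For $B\in\ran\Pi$, the element $X-BH$ is orthogonal to
$\Sub$ exactly when $\Lambda B=\Pi(XH)$. Hence
\[
\Pi_\Sub X=\Bigl(\kappa^{-1}\sum_{j\ge0}(1-\kappa^{-1}\Lambda)^j\,\Pi(XH)\Bigr)H .
\]
The same formula holds for each $n$, and in every case
$1-\kappa^{-1}\Lambda$ has norm at most $1-\kappa^{-2}$. The partial sums
preserve convergence by Lemma~\ref{lem:conv}, and the tails are uniformly
small. Thus $X_n\cv X$ implies $\Pi_{\Sub_n}X_n\cv\Pi_\Sub X$.

Fix $t\ge1$, and choose $\lambda$ so that the recursion for $(H,\Sub)$ has
$P_t(\lambda)=P$. Run the recursion for $(H_n,\Sub_n)$ at this same level.
Denote its iterates, rates, and powers by $G_{t,n}$, $R_{t,n}$, and $P_{t,n}$.
Induction on the rounds gives $G_{t,n}\cv G_t$. By Lemma~\ref{lem:conv},
$R_{t,n}\to R_t$ and $P_{t,n}\to P$. Theorem~\ref{thm:rec} and
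Corollary~\ref{cor:cap}(i) give
\[
0\le\CFBn(K_n,P_{t,n})-R_{t,n}\le\frac4{(t+1)^2},\qquad
0\le C_\infty-R_t\le\frac4{(t+1)^2}.
\]
By \eqref{eq:cont}, $\CFBn(K_n,P)-\CFBn(K_n,P_{t,n})\to0$. Therefore
\[
\limsup_n|\CFBn(K_n,P)-C_\infty|\le\frac4{(t+1)^2},
\]
and $t$ is arbitrary.
\end{proof}

\section{Stationary Noise Fields}\label{sec:field}

Let the channel uses be the $n=m^d$ sites of the box $\{1,\dots,m\}^d$,
visited in a translation-invariant total order $\prec$. The raster scan is one
example. For stationary fields, Proposition~\ref{prop:stab} removes the
eigenvalue bounds of Theorem~\ref{thm:var}.

\begin{theorem}\label{thm:field}
Let the noise be a stationary Gaussian field on $\Z^d$ with spectral measure
$d\mu=S\,d\sigma+d\mu_s$, where $\log S\in L^1$ and $\mu_s$ is singular. Then
for every $P>0$,
\[
\lim_{m\to\infty}\CFBn(K_n,P)=\Phi(S,P),
\]
where the filters in \eqref{eq:kim} are the real-coefficient polynomials
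$B=\sum_{k\succ0}b_ke^{ik\cdot\theta}$. This limit satisfies \eqref{eq:main}.
\end{theorem}

\begin{proof}
Let $\M=L^\infty(\T^d)$, and let $\A$ consist of the trigonometric
polynomials. For a function or measure $f$, let $\pi_n(f)$ be the matrix
$(\hat f(x-y))$, with the sites $x,y$ of the box listed in the order $\prec$.
Condition (M1) is clear. The map $\pi_n$ is linear and preserves adjoints. For
$f,g\in\A$, the matrix $\pi_n(fg)-\pi_n(f)\pi_n(g)$ has bounded norm and
vanishes outside $o(n)$ rows, which gives (M2). Since $x\succ y$ means
$x-y\succ0$, we have $\Pi_n\pi_n(f)=\pi_n(\Pi f)$, which gives (M3). Finally,
$\|\pi_n(f)\|_2\le\|f\|_2$, so $\pi_n(f)\cv f$ for all $f\in L^2$.

Let $S_j$ and $H_j$ be as in Lemma~\ref{lem:outer}. Theorem~\ref{thm:var}
applies to $\pi_n(S_j)$. The space $(\ran\Pi)H_j$ is closed and dense in
$\ran\Pi$, so it equals $\ran\Pi$. The substitution $G=BH_j$ thus gives
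\[
\lim_n\CFBn(\pi_n(S_j),P)=E(H_j,P)-\int\half\log S_j\,d\sigma ,
\]
with $\Sub=\ran\Pi$. As $j\to\infty$, the right side tends to $\Phi(S,P)$, by
Lemma~\ref{lem:outer}, \eqref{eq:cont}, and Corollary~\ref{cor:cap}(ii).

It remains to compare $K_n=\pi_n(\mu)$ with $\pi_n(S_j)$. Both are dominated
by $\pi_n(\mu_j)$, where $d\mu_j=\max\{S,1/j\}\,d\sigma+d\mu_s$.
Proposition~\ref{prop:stab} and \eqref{eq:szego} give
\[
\limsup_n\bigl|\CFBn(K_n,P)-\CFBn(\pi_n(S_j),P)\bigr|
\le\eta\Bigl(\int\half\log^+\frac1{jS}\,d\sigma\Bigr)
+\eta\Bigl(\int\half\log^+\frac Sj\,d\sigma\Bigr).
\]
This tends to zero as $j\to\infty$, because $\log S\in L^1$.
\end{proof}

\section{Ergodic Environments, Graphs, and Random Rotations}\label{sec:models}

In this section the covariance or the scan is random. Both terminals know its
realization before transmission begins.

\subsection{Ergodic Environments}

Let $(\vartheta_v)_{v\in\Z^d}$ be an ergodic measure-preserving action on a
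standard probability space. A measurable random kernel on $\Z^d\times\Z^d$ is
\emph{covariant} if $X_{\vartheta_v\omega}(x,y)=X_\omega(x+v,y+v)$. The
covariant kernels of essentially bounded operator norm form a von Neumann
algebra $\M$ with trace $\tau(X)=\mathbb E\,X_\omega(0,0)$. Its space $L^2$
consists of the covariant kernels with
$\|X\|_2^2=\mathbb E\sum_y|X_\omega(0,y)|^2<\infty$.

\begin{coro}\label{cor:env}
Let $K_\omega$ be a real symmetric covariant kernel with spectrum in a fixed
interval $[\kappa^{-1},\kappa]$. Let $\prec_\omega$ be a random total order
for which $\mathbf 1\{y\prec_\omega x\}$ is covariant, and let $\Pi$ be
entrywise multiplication by this indicator. If $K_n$ is the restriction of
$K_\omega$ to $\{1,\dots,m\}^d$, listed in the order $\prec_\omega$, then
\eqref{eq:var} holds for almost every $\omega$.
\end{coro}

\begin{proof}
Let $\A$ be the unital $*$-algebra generated by countably many finite-range
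kernels with bounded entries that are dense in $L^2$. It has countable
dimension. Let $\pi_n$ be restriction to the box. Condition (M2) holds as in
Theorem~\ref{thm:field}, and (M1) holds almost surely by the ergodic theorem.

For $X\in L^2$, the quantity $\|\pi_n(X)\|_2^2$ is at most the average of
$\sum_y|X_\omega(x,y)|^2$ over the sites $x$ of the box. This average tends to
$\|X\|_2^2$ almost surely. Applying this to $X-A$ for a sequence of $A\in\A$
tending to $X$ shows that $\pi_n(X)\cv X$ almost surely. The choice $X=K$
gives $K_n\cv K$. Since $\Pi_n\pi_n(A)=\pi_n(\Pi A)$, the choices $X=\Pi A$,
with $A$ in a basis of $\A$, give (M3).
\end{proof}

For $d=1$ and the usual order, this covers cyclostationary noise,
quasi-periodic noise, and linear processes with ergodic random coefficients,
subject to the eigenvalue bounds.

\subsection{Regular Graphs of Large Girth}

\begin{coro}\label{cor:graph}
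Consider $2r$-regular graphs on $n$ vertices whose girth tends to infinity.
Let $K_n=f(A_n)$, where $A_n$ is the adjacency matrix and $f$ is continuous
and positive on $[-2r,2r]$. If the vertices are used in a uniformly random
order, then $\CFBn$ converges almost surely to a constant of the form
\eqref{eq:var}, which depends only on $r$, $f$, and $P$.
\end{coro}

\begin{proof}
By Petersen's theorem the edges split into $r$ two-factors. Orienting their
cycles defines a right action of the free group $\mathbb F_r$ on the vertices.
Generate the order by independent uniform labels $u_x$, and put
$\omega^x=(u_{xh})_{h\in\mathbb F_r}$. Do the same on the Cayley tree of
$\mathbb F_r$. Let $\M$ be the algebra of bounded covariant kernels on the
labeled tree, with the expected diagonal entry as its trace (cf.~\cite{AL}).
Let $\Pi$ multiply the $(x,y)$ entry by $\mathbf 1\{u_y<u_x\}$.

Call a kernel \emph{local} if $A(x,xg)=f_g(\omega^x)$, where each $f_g$ is
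bounded and depends on finitely many labels, and only finitely many $f_g$ are
nonzero. Let $\A$ be a dense unital $*$-algebra of local kernels that has
countable dimension, contains the adjacency operator, and is closed under
$\Pi$. On the finite graph put
\[
\pi_n(A)(x,y)=\sum_{g:\,xg=y}f_g(\omega^x).
\]
This matrix has norm at most $\sum_g\|f_g\|_\infty$.

For a fixed radius and large $n$, every ball in the graph is a copy of a ball
in the tree. Hence, for given $A$ and $\tilde A$, the differences in (M2)
eventually vanish, and $\Pi_n\pi_n(A)=\pi_n(\Pi A)$. Also, $\tau_n(\pi_n(A))$
then has mean $\tau(A)$ and changes by $O(1/n)$ when one label changes. The
bounded differences inequality and the Borel--Cantelli lemma give (M1) almost
surely. Finally, $A_n$ is the image under $\pi_n$ of the adjacency operator of
the tree, so $K_n$ converges by Lemma~\ref{lem:conv}(ii).
\end{proof}

\subsection{Randomly Rotated Noise}

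\begin{coro}\label{cor:rot}
Let $K_n=O_n\Sigma_nO_n'$, where $O_n$ is a Haar orthogonal matrix. Suppose
that $\Sigma_n$ is deterministic and diagonal, with diagonal entries in
$[\kappa^{-1},\kappa]$ whose empirical distribution converges weakly to
$\rho$. Then $\CFBn$ converges almost surely to a constant of the form
\eqref{eq:var}, which depends only on $\rho$ and $P$.
\end{coro}

\begin{proof}
Let $\Theta_n$ be diagonal with entries $1/n,2/n,\dots,1$. By asymptotic
freeness~\cite{Voi,CS}, almost surely
$\tau_n\,q(K_n,\Theta_n)\to\tau\,q(K,\Theta)$ for all noncommutative
polynomials $q$. Here $K$ and $\Theta$ are free, $K$ has law $\rho$, and
$\Theta$ is uniform on $[0,1]$. Let $\A$ be the algebra of polynomials in $K$
and $\Theta$, and let $\M$ be its weak closure. Define $\pi_n(A)$ by
evaluating a chosen polynomial for $A$ at $(K_n,\Theta_n)$. Convergence of
moments gives (M1), (M2), and $K_n\cv K$.

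We construct $\Pi$ by block truncation, as in \cite{DH}. For $m$ a power of
two, let $p_1,\dots,p_m$ be the spectral projections of $\Theta$ for $m$
consecutive intervals of equal length. Put
\[
\Pi^{(m)}X=\sum_{i>j}p_iXp_j,\qquad \Delta^{(m)}X=\sum_ip_iXp_i .
\]
The projections $\Pi^{(m)}$ increase to a projection $\Pi$. Define
$\Pi_n^{(m)}$ and $\Delta_n^{(m)}$ in the same way from $\Theta_n$.
Approximating indicators by continuous functions shows that the spectral
projections of $\Theta_n$ converge to the $p_i$. By Lemma~\ref{lem:conv},
$\Pi_n^{(m)}$ and $\Delta_n^{(m)}$ preserve convergence.

Every $A\in\A$ is a polynomial $f(\Theta)$ plus finitely many terms
$\varphi(\Theta)\,y\,\psi(\Theta)$. Here $\varphi,\psi$ are polynomials, and
$y$ is an alternating product of centered polynomials in $K$ and in $\Theta$
that begins and ends with one in $K$. For bounded $\varphi,\psi$, freeness
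gives
\[
\|\varphi(\Theta)y\psi(\Theta)\|_2
=\|\varphi(\Theta)\|_2\,\|y\|_2\,\|\psi(\Theta)\|_2 .
\]
To see this, center $|\psi|^2$ and then $|\varphi|^2$ in
$\tau(|\varphi|^2y|\psi|^2y^*)$. Applying the identity to each of the $m$
diagonal blocks gives $\|\Delta^{(m)}A-f(\Theta)\|_2=O(m^{-1/2})$. Since
$f(\Theta_n)$ is diagonal,
\[
\Pi_n\pi_n(A)-\Pi_n^{(m)}\pi_n(A)
=\Pi_n\bigl(\Delta_n^{(m)}\pi_n(A)-f(\Theta_n)\bigr).
\]
The upper limit of its norm as $n\to\infty$ is therefore $O(m^{-1/2})$. The
approximation principle gives (M3), and Theorem~\ref{thm:var} applies.
\end{proof}

\section{Concluding Remarks}

Once the water level is fixed, the Gaussian feedback problem is the
fixed-point equation $G=\Pi\,\Gamma_\lambda(H+G)$. The number of rounds needed
for a given accuracy in rate does not depend on the channel. This is what
allows the limit and the maximum in the Cover--Pombra formula to be exchanged
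in models that have no time shift. We end with three questions.
\begin{enumerate}
\item The recursion gives the capacity as a limit with an explicit error, not
as a finite formula. Does the constant of Corollary~\ref{cor:rot} have a
closed form in terms of $\rho$?
\item Outside the stationary case we assumed uniform eigenvalue bounds. Does
\eqref{eq:var} hold in the models of Section~\ref{sec:models} when the
logarithms of the eigenvalues are only uniformly integrable?
\item For a given field, which scan maximizes the feedback capacity?
\end{enumerate}

\end{document}
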